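# Near-Tight Regret Bounds for Online VNF Service Chain Placement with One Migration per Time Slot

Claude

*Autonomous unpublished manuscript*

*Abstract*—**An operator who learns link loads by placing a service chain can usually move only a few virtualized network function (VNF) instances at a time. Wang, Wu, Le and Lau therefore measure regret against a baseline that starts each time slot from the learner's own placement and obeys the same migration limit. With $U$ servers, $T$ slots and one migration per slot, standard bandit results leave the worst-case regret between roughly $\sqrt{UT}$ and $U\sqrt T$. We study this regret for a stable input rate, independent background traffic and enough spare servers, with the expected bottleneck load as the objective. For chains of length $\Theta(\log U)$, we show that the optimal regret is $\min\{T,\,U^{1/3}T^{2/3},\,U^{3/4}\sqrt T\}$ up to logarithmic factors. The upper bound holds for every chain, at the price of a factor quadratic in the number of instances. For a fixed even chain length $I\ge8$, the lower bound loses a further factor $U^{1/(I-4)}$, so the exponent $3/4$ cannot be reduced for all constant chain lengths at once.**

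## I. Introduction

A service chain is a sequence of VNFs, such as a firewall followed by a load balancer, running on the servers of a datacenter. Its traffic shares links with other workloads. The background load of a link is unknown, and it is observed only while the chain uses that link.

Wang, Wu, Le and Lau [1] treat the placement of the chain as a bandit problem. At most $M$ instances may migrate in a slot, and their experiments take $M=1$. The limit also applies to the baseline, which knows the traffic distributions but must start each slot from the learner's previous placement. They state an $O(\log T)$ regret bound. For a stable input rate, it has an additive term exponential in the number of feasible placements.

Such a baseline should be easier to follow than the global optimum. The network has about $U^2$ links, but for a short chain only $O(U)$ of them are within one migration. Learning one neighborhood costs regret $\sqrt{UT}$, and learning the whole network costs $U\sqrt T$. This leads to the question that we study:

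*How small can the regret of [1] be made, in terms of the number of servers and the time span, when one migration is allowed per slot?*

There are two difficulties. (i) The baseline moves with the learner, so each trial of a new placement opens a new neighborhood to the baseline. (ii) The learner sees individual links and can reach any placement in a few slots, so a hard instance must withstand a search of the whole network. Let

$$\Gamma(U,T)=\min\{T,\;U^{1/3}T^{2/3},\;U^{3/4}\sqrt T\}.\tag{1}$$

The three terms are the smallest for $T\le U$, for $U\le T\le U^{5/2}$ and for $T\ge U^{5/2}$, respectively. We assume a stable input rate, independent links and enough spare servers, and we measure the expected bottleneck load (Sec. III). Our results are the following.

▷ For any chain with $S$ instances, we give an algorithm with regret $O(S^2\log(UT)\,\Gamma(U,T))$ (Theorem 2). It knows $T$, and we do not restrict its computation.

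▷ Our main result is a lower bound. For every even $I\ge8$ and $U\ge1000I^3$, every algorithm has regret at least $\Omega\big(\Gamma(U,T)/(U^{1/(I-4)}I^8\log^4U)\big)-1$ on some chain of $I$ VNFs with one instance each (Theorem 7). For $I=\Theta(\log U)$, the two bounds agree up to logarithmic factors at every time span.

▷ The construction also limits logarithmic guarantees. Suppose that every placement that can be improved can be improved by at least $\Delta$. For $I=\Theta(\log U)$, a regret bound $A\log T/\Delta$ needs $A\ge U^{3/2}$ up to logarithmic factors, although a placement has only $O(IU)$ neighbors (Corollary 8).

Sec. II reviews earlier work and Sec. III gives the model. Secs. IV and V prove the upper and lower bounds. Sec. VI discusses consequences and limitations, and Sec. VII concludes.

## II. Related Work

The scheme of [1] has two parts. Its provisioning part attains the ratio $e/(e-1)$, which is already optimal for ski rental [2]. We therefore consider its placement part.

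Placement is a combinatorial semi-bandit problem with a nonlinear objective. For such problems, Chen *et al.* [3] bound the regret against the global optimum, and Hu and Ghuge [4] obtain near-optimal rates for a wide class of monotone objectives. With about $U^2$ links, these results give $\tilde O(U\sqrt T)$ when the learner moves freely. The classical bandit lower bound [5], applied to one neighborhood, gives $\Omega(\sqrt{UT})$ for $T\ge U$. We know of no earlier result that improves either exponent of $U$ for the regret of [1].

Up to an additive constant, this regret is the stochastic form of the *local swap regret* of Bowling and Zinkevich [6]. Their algorithm observes the payoffs of all neighboring actions. Combes and Proutiere [7] show that the asymptotic regret of a unimodal bandit depends only on the neighbors of the optimum. Benadè, Das and Lavastida [8] turn local search into bandit algorithms that compete with an approximation of the global optimum.

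We borrow several ideas. Sampling globally before descending locally is due to Aldous [9], and hidden descending paths underlie the query lower bounds of [9], [10]. A counter with a checkable witness, in which invalid states lead back to the start, appears in hardness proofs for local search [11]. Our confidence bounds follow [3], our doubling rule follows [12], and Lemma 5 uses an encoding argument in the style of [13].

## III. Problem Model

### A. System Model

A chain of $I$ VNFs runs on $U$ servers. The input rate is stable, so the total number $S$ of instances is fixed. A *placement* $X$ assigns the instances to servers within the servers' resource capacities. We assume *spare servers*: each VNF fits on at least $3S$ of the servers when they are empty.

The routing rule determines the chain traffic $y_e(X)\in[0,1]$ on each directed link $e$ between two distinct servers. Let $E(X)$ be the set of links with $y_e(X)>0$. These links join occupied servers, so $|E(X)|\le S^2$.

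The background rate $l_e(t)\in[0,1]$ of link $e$ has a fixed unknown distribution and is independent across links and slots. In slot $t$, the learner chooses $X_t$ and observes $l_e(t)$ for all $e\in E(X_t)$. Everything except the distributions is known, including $T$ and the initial placement $X_0$. We write $[n]=\{1,\dots,n\}$.

### B. Problem Formulation

The expected congestion of a placement is

$$f(X)=\mathbb E\Big[\max_{e\in E(X)}\big(y_e(X)+l_e(t)\big)\Big]\in[0,2],\tag{2}$$

where an empty maximum is $0$. Formula (3) of [1] ranges over all links, whereas the proof of Theorem 1 there uses only the links of the chain. We take the second reading. The two readings coincide on our lower-bound instances.

Let $\mathcal N(X)$ consist of $X$ and all placements obtained from it by one migration. The learner must choose $X_t\in\mathcal N(X_{t-1})$. With $\mu(X)=\min_{Y\in\mathcal N(X)}f(Y)$, the regret of [1, Eq. (14)] is

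$$R(T)=\mathbb E\sum_{t=1}^T\big(f(X_t)-\mu(X_{t-1})\big).$$

Let $g(X)=f(X)-\mu(X)\in[0,2]$ be the gain of the best migration from $X$. Telescoping gives

$$R(T)=\mathbb E\Big[\sum_{t=1}^Tg(X_t)+\mu(X_T)-\mu(X_0)\Big].\tag{3}$$

Finally, let $f^*=\min_Xf(X)$.

## IV. Online Algorithm for VNF Placement

### A. Algorithm Design

Any placement $Y$ can be reached from any placement $X$ in $2S$ slots. First move the instances to distinct servers that neither $X$ nor $Y$ uses, which the spare servers permit. Then move them to their servers in $Y$.

The algorithm works in *rounds*. In a round, it travels to a target placement if it is not already there, and then spends one slot at the target. It records only the samples of that slot.

Let $T_e$ be the number of recorded samples of link $e$. Let $\hat f$ be (2) under the empirical distributions, taken arbitrarily on $[0,1]$ when $T_e=0$. Put $\Lambda=\ln(2UT)$ and $\rho_e=\sqrt{\Lambda/\max\{T_e,1\}}$.

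A *phase* starts with no recorded samples and has a growing family $\mathcal P$ of allowed placements. The target minimizes

$$\hat f(X)-\sum_{e\in E(X)}\rho_e\quad\text{over }X\in\mathcal P.\tag{4}$$

It is computed at the start of the phase, and again whenever $\mathcal P$ is updated or some $T_e$ reaches one of $1,2,4,\dots$.

**Algorithm 1: Online VNF Placement** (stopped after $T$ slots)

1. If $T<U^{5/2}$, set $Z=X_0$ and $\gamma=(UT^2)^{-1/3}$.
2. Otherwise, run a phase of $T_0=\lceil T/\sqrt U\rceil$ rounds with all placements allowed. Let $Z$ be the target of a uniformly random round, and set $\gamma=\sqrt U/T$.
3. Declare the servers of $Z$ *open*. Run a phase of $T$ rounds in which $\mathcal P$ consists of the placements whose links each have an open endpoint. After each round, with probability $\gamma$, open the servers of the current target.

### B. Analysis of Algorithm 1

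**Lemma 1.** *Consider a phase of $T'\le T$ rounds. Let $Y_s$ be the target in round $s$, and let $f_s^*$ be the minimum of $f$ over the family in that round. Suppose that the family is updated $h$ times and that its placements use $d$ links in total. Then*

$$\mathbb E\sum_{s=1}^{T'}\big(f(Y_s)-f_s^*\big)\le6S\sqrt{\Lambda T'\,\mathbb E d}+1,$$

*and at most $2S\big(1+h+d(1+\log_2T)\big)$ slots are spent traveling.*

*Proof:* The second claim follows by counting the computations of (4).

For the first, we use the Dvoretzky–Kiefer–Wolfowitz inequality [14]: the empirical distribution function of $j$ samples has uniform error above $a$ with probability at most $2e^{-2ja^2}$. By a union bound, outside an event of probability $1/(2T)$, the error on each link $e$ is always at most $\rho_e$. The exceptional event contributes at most $1$.

If $F_e$ is the distribution function of link $e$, then

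$$f(X)=\int_0^2\Big(1-\prod_{e\in E(X)}F_e(a-y_e(X))\Big)da.$$

Outside the exceptional event, it follows that $|\hat f(X)-f(X)|\le\sum_{e\in E(X)}\rho_e$. By (4), we get $f(Y_s)-f_s^*\le2\sum_{e\in E(Y_s)}\rho_e$, with the radii taken at the last computation of the target.

By the doubling rule, each such radius is at most $\sqrt{2\Lambda/(T_e+1)}$, where $T_e$ is the count at the start of round $s$. The total is therefore at most $4\sqrt{2\Lambda}\sum_e\sqrt{T_e}$, with the final counts. These counts sum to at most $S^2T'$. The Cauchy–Schwarz and Jensen inequalities finish the proof. ■

**Theorem 2.** *In the model of Sec. III, Alg. 1 has $R(T)=O\big(S^2\log(UT)\,\Gamma(U,T)\big)$.*

*Proof:* Since $R(T)\le2T$, we may assume $T\ge U$. By (3) and $g\ge0$, it suffices to bound the sum of $g$ over a run that is not stopped after $T$ slots.

In Step 3, write

$$g(Y_s)=\big(f(Y_s)-f_s^*\big)+\big(f_s^*-\mu(Y_s)\big).$$

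Every link of a placement in $\mathcal N(Y_s)$ has an endpoint at an instance that has not moved. Opening the servers of $Y_s$ therefore puts all of $\mathcal N(Y_s)$ into $\mathcal P$. Hence

$$\mathbb E[f_s^*-f_{s+1}^*]\ge\gamma\,\mathbb E\big[(f_s^*-\mu(Y_s))^+\big].$$

Since $f_1^*\le f(Z)$, the second terms sum to at most $\mathbb E[f(Z)-f^*]/\gamma$ in expectation.

Also $\mathbb Eh\le\gamma T$ and $d\le2US(1+h)$. By Lemma 1, the total cost of Step 3 is at most

$$\frac{\mathbb E[f(Z)-f^*]}{\gamma}+O\Big(S^2\Lambda\big(\sqrt{UT(1+\gamma T)}+U(1+\gamma T)\big)\Big).\tag{5}$$

If $T<U^{5/2}$, then $\gamma T=(T/U)^{1/3}\ge1$ and $f(Z)-f^*\le2$. So (5) is $O(S^2\Lambda U^{1/3}T^{2/3})$.

If $T\ge U^{5/2}$, apply Lemma 1 to Step 2 with $d\le U^2$. Since $g\le f-f^*$, that step costs $O(S\Lambda(U\sqrt{T_0}+U^2))=O(S\Lambda U^{3/4}\sqrt T)$. The lemma also gives $\mathbb E[f(Z)-f^*]=O(S\Lambda U^{5/4}/\sqrt T)$. Since $\gamma T=\sqrt U$, (5) is $O(S^2\Lambda U^{3/4}\sqrt T)$. ■

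## V. Lower Bound for VNF Placement

In our instances, the position of the first VNF acts as a clock. Advancing the clock lowers the congestion slightly, provided that the chain uses the $r$ most recent links of a hidden sequence, which we call *keys*. A faint hint points to the next key. Reading the hint takes many samples, and these are cheap only while the chain holds the preceding keys. The learner can find some keys by a direct search, but is unlikely to find $r$ consecutive ones in that way.

### A. Servers and Links

Fix $r\ge2$. Let $q=r+1$, $I=2q+2=2r+4$ and $U\ge1000I^3$. Put

$$n=\lfloor U/I\rfloor-1,\qquad k=\lceil\log_2(n+1)\rceil,\qquad\eta=\frac{U^{-1/r}}{15},\qquad\ell_*=\Big\lfloor\frac{\sqrt{n/288}}r\Big\rfloor.$$

Then $n\ge U/(2I)\ge3I$, $\eta n\ge2$ and $\ell_*\ge1$. Two parameters, $\ell\in[\ell_*]$ and $B\in(0,1]$, are chosen at the end. Set

$$L=r\ell,\qquad\epsilon=\frac B{36kL},\qquad\text{so that }288L^2\le n.\tag{6}$$

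Form groups $V_1,\dots,V_I$, each with $n+1$ servers numbered $0,\dots,n$. The remaining servers have capacity zero. VNF $i$ needs $2I-i$ units of resource, and a server in $V_a$ has capacity $2I-a$. Thus a server hosts at most one VNF, and VNF $i$ fits in $V_a$ exactly when $a\le i$. The spare-server assumption holds.

Each VNF has one instance, and the flow has rate $1$ throughout the chain. Every used link therefore has load at least $1$, and every unused link has load at most $1$.

A placement is *ordered* if VNF $i$ is in $V_i$ for every $i$. There are four kinds of links.

- A link from $V_a$ to $V_b$ with $b\ne a+1$ is *misdirected*. Its background rate is $1/2$ with probability $\pi_a=e^{-(I-a)/I^2}$, and $1$ otherwise.
- A link from $V_{2i}$ to $V_{2i+1}$ has no background traffic.
- A link from $V_1$ to $V_2$ is a *control link*.
- A link from $V_{2i+1}$ to $V_{2i+2}$, where $i\in[q]$, is a link of *register* $i$.

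An ordered placement uses one control link $e_0$ and one link $e_i$ of each register $i$. The next lemma shows that the expected maximum lets these links interact, although their loads are independent.

**Lemma 3.** *Let $\Phi=\sum_{h=1}^K\phi_h(e_0)\psi_h(e_{i_h})$, where $i_h\in[q]$ and all factors lie in $[-1,1]$. The control and register links can be given distributions on $[0,1/2]$ with the following properties.*

*(i) On ordered placements, $f=C-\sigma\Phi$, where $C$ and $\sigma$ depend only on $q$ and $K$. Moreover, $\sigma=\Theta(q^{-2}K^{-3})$ and $\sigma\le1/(6I^2)$.*

*(ii) The distribution of a link depends only on its own factors. If each of them changes by at most $D$, the $\chi^2$-divergence between the two distributions is at most $D^2$.*

*Proof:* Let $H=2K$ and $\delta=1/(2(q+1)(H+1))$. For $h\in[H]$, let $G_h=1-(H+1-h)\delta$, so that $G_h^{q+1}\ge1/2$. Define $s_0=0$ and $s_h=s_{h-1}+1/(4HG_h^{q+1})$. Then $s_H\le1/2$.

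Give each link a vector $\xi\in[-1,1]^H$. For a control link, $(\xi_{2h-1},\xi_{2h})=(\phi_h,-\phi_h)$. For a link of register $i$, this pair is $(\psi_h,-\psi_h)$ if $i_h=i$, and $(0,0)$ otherwise. Let the link's distribution function be $G_h(1+\delta\xi_h/4)$ on $[s_{h-1},s_h)$, and $1$ from $s_H$ on. This defines a distribution with $H+1$ atoms, each of mass at least $\delta/2$.

The expected largest background rate of an ordered placement is

$$s_H-\frac1{4H}\sum_{h=1}^H\prod_{i=0}^q\Big(1+\frac{\delta\,\xi_h(e_i)}4\Big)=s_H-\frac1{4H}\sum_{h=1}^K\Big(2+\frac{\delta^2}8\phi_h\psi_h\Big),$$

because the linear terms cancel in pairs. This proves (i) with $\sigma=\delta^2/(32H)$.

In (ii), each atom changes by at most $\delta D/2$. The divergence is thus at most $(H+1)(\delta D/2)^2/(\delta/2)\le D^2$. ■

### B. The Hidden Sequence

An instance is specified by $\theta=(\theta_1,\dots,\theta_L)$, where the pairs $\theta_j=(a_j,b_j)\in[n]^2$ are distinct. Key $j$ belongs to the register $i(j)\in[q]$ with $i(j)\equiv j\pmod q$. Its *key link* is the link $(a_j,b_j)$ of that register. A register link $(x,y)$ is *parked* if $y=0$. It is *stray* if it is neither parked nor a key link.

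Server $j$ of $V_1$ has *clock* $j$ if $j\in[L]$, and clock $L+1$ otherwise. For $j\in[L]$, *row* $j$ is the set of control links leaving server $j$. The *hint link* of key $j$ is the control link $(j,a_j)$. The *window* of clock $z$ is $W(z)=\{z-r,\dots,z-1\}\cap[L]$.

Fix an injection $\beta:\{0,\dots,n\}\to\{-1,1\}^k$. Label the key link of $j$ with $\nu=(\nu_0,\dots,\nu_k)=(1,\beta(j))$, and every other register link with $\nu=0$. For an ordered placement, define

$$\kappa_j=\sum_{h=1}^k\beta_h(j)\nu_h-(k-1)\nu_0,$$

where $\nu$ is the label of the link used in register $i(j)$. Then $\kappa_j=1$ if that link is the key link of $j$. It lies in $[1-2k,-1]$ for any other key link, and it is $0$ for a parked or stray link.

Consider an ordered placement with clock $z$, with VNF 2 on server $p$, and with register links $(x_i,y_i)$. Its *score* is

$$\Phi=9k\epsilon z+B\sum_{j\in W(z)}(\kappa_j-1)-B\cdot\#\{\text{stray links used}\}+\epsilon\Psi.\tag{7}$$

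Here $\Psi=0$ if $z=L+1$, and otherwise

$$\Psi=(2k+1)\mathbf 1\{p=a_z\}+\langle\beta(p),\beta(x_{i(z)})\rangle+\kappa_z.$$

In both cases $\Psi\in[1-3k,\,3k+2]$, so any two values of $\Psi$ differ by at most $7k$.

We now write (7) in the form required by Lemma 3, with the control factor first in each product. At most one key $j\in(W(z)\cup\{z\})\cap[L]$ belongs to register $i$. Let $\omega=1$ if $j\in W(z)$, $\omega=\epsilon/B$ if $j=z$, and $\omega=0$ if there is no such key. Register $i$ contributes:

- the term $\omega B\kappa_j$, which is a sum of $2k-1$ products $(\pm\omega)\cdot(B\nu_h)$;
- the product $(-B\,\mathbf 1\{\omega=1\})\cdot1$;
- the stray penalty $(-B)\cdot\mathbf 1\{y_i\ne0\}+1\cdot(B\nu_0)$;
- the $k$ products $\big(\epsilon\,\mathbf 1\{z\le L,\ i=i(z)\}\,\beta_h(p)\big)\cdot\beta_h(x_i)$.

Two products remain: $(9k\epsilon z)\cdot1$ and the hint term $\big((2k+1)\epsilon\,\mathbf 1\{z\le L,\ p=a_z\}\big)\cdot1$. By (6), all factors lie in $[-1,1]$. We assign the distributions of Lemma 3 with $K=q(3k+2)+2$, which gives

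$$\sigma=\Theta(I^{-5}k^{-3}).\tag{8}$$

Only the hint factor and the factors $B\nu_h$ depend on $\theta$. Setting them to zero gives each link a *neutral* distribution that does not depend on $\theta$. All links other than hint and key links have their neutral distributions. The $\chi^2$-divergence from neutral is at most $(3k\epsilon)^2$ for a hint link and at most $B^2$ for a key link.

A placement is *valid* if it is ordered, uses no stray link, and uses the key links of all $j\in W(z)$. It is *final* if it is valid and $z=L+1$.

**Lemma 4.** *An invalid placement has $g\ge\sigma B/2$. A valid placement that is not final has $g\ge\sigma\epsilon$. A final placement minimizes $f$.*

*Proof:* *Unordered placements.* Let $\Pi(X)$ be the product of $\pi_a$ over the misdirected links of $X$, where $V_a$ contains the tail of the link. Then $\Pi(X)\ge1/e$. Also $f(X)\le2-\Pi(X)/2$, with equality if $X$ has a misdirected link.

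VNF 1 is always in $V_1$. Let $i+1$ be the first VNF outside its own group, so that the link entering it is misdirected. Move this VNF to a free server of $V_{i+1}$. The factor $\pi_i$ disappears from $\Pi$, and the only factor that can appear is $\pi_{i+1}$. So $\Pi$ is multiplied by at least $\pi_{i+1}/\pi_i=e^{1/I^2}$. Hence $f$ drops by at least $1/(2eI^2)\ge\sigma B/2$.

*Ordered invalid placements.* If a link $(x,y)$ is stray, move $y$ to $0$. This raises $\Phi$ by $B$. Otherwise a key of $W(z)$ is missing, and we move VNF 1 to clock $1$. The window term rises from at most $-B$ to $0$. The other terms lose at most $9k\epsilon L+7k\epsilon\le B/2$.

*Valid placements with $z\le L$.* If $p\ne a_z$, move $p$ to $a_z$. This raises $\Psi$ by at least $(2k+1)-2k=1$. Now let $p=a_z$, and consider the link $(x,y)$ of register $i(z)$. No key of $W(z)$ belongs to this register, and the link is not stray. There are four cases.

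- It is the key link of some $j\ne z$. Moving $y$ to $0$ raises $\kappa_z$ by at least $1$.
- It is parked and $x\ne a_z$. Moving $x$ to $a_z$ raises the inner product by at least $2$.
- It is $(a_z,0)$. Moving $y$ to $b_z$ raises $\kappa_z$ by $1$.
- It is the key link of $z$. Advancing the clock to $z+1$ keeps the placement valid and raises $\Phi$ by at least $9k\epsilon-7k\epsilon$.

In each case, $\Phi$ rises by at least $\epsilon$.

*Final placements.* Their score is $9k\epsilon(L+1)$, the largest value of (7). They have $f\le3/2$, whereas unordered placements have $f\ge3/2$. ■

### C. Analysis of Regret

Fix an algorithm, and draw $\theta$ uniformly among the sequences of distinct pairs. Order the samples of a run by slot, and within a slot by position in the chain. Put

$$\tau_1=\lfloor(3k\epsilon)^{-2}\rfloor,\qquad\tau_2=\lfloor B^{-2}\rfloor,\qquad m=\eta n\tau_1/2.$$

Since $\lfloor a\rfloor\ge a/2$ for $a\ge1$, (6) gives

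$$1\le\tau_2\le\tau_1\le m,\qquad\tau_1/\tau_2\le288L^2\le n,\qquad m\ge\eta n\ell^2/B^2.\tag{9}$$

A control link becomes *heavy* at its $\tau_1$-th sample. A register link that is not parked becomes heavy at its $\tau_2$-th sample. Key $j$ is *exposed* at the first moment when its hint link or its key link becomes heavy. It is *lucky* if it is exposed during the run and, at that moment, at most $\eta n$ links of row $j$ and at most $\eta n^2$ register links are heavy.

**Lemma 5.** *With probability at least $1/2$, no $r$ consecutive keys are all lucky.*

*Proof:* Fix a set $J$ of $r$ keys, and let $\mathcal A$ be the event that they are all lucky. Give each link a tape of independent samples, read in order, and let $P_\theta$ be the joint law of the tapes and the algorithm's random bits.

Define $Q_\theta$ by one change. For each $j\in J$, the first $\tau_1$ samples of its hint link and the first $\tau_2$ samples of its key link are drawn from the neutral distributions. The second moment of $dP_\theta/dQ_\theta$ under $Q_\theta$ is at most

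$$\big[(1+(3k\epsilon)^2)^{\tau_1}(1+B^2)^{\tau_2}\big]^r\le e^{2r}.$$

By Cauchy–Schwarz,

$$P_\theta(\mathcal A)\le e^r\sqrt{Q_\theta(\mathcal A)}.\tag{10}$$

To bound $Q_\theta(\mathcal A)$, generate each tape entry by applying the appropriate quantile function to its own uniform random variable. Fix these variables, the algorithm's random bits and all $\theta_j$ with $j\notin J$. The run under $Q_\theta$ is now determined by $\theta_J$. When $\mathcal A$ occurs, encode each $j\in J$ as follows.

- If its hint link exposed it, record $b_j$ and the rank of that link in the order in which the links of row $j$ became heavy.
- If its key link exposed it, record the rank of that link in the order in which register links became heavy.

The code also records which case applies. Each key has at most $\eta n\cdot n+\eta n^2=2\eta n^2$ possible codes.

The codes determine $\theta_J$, because a decoder can replay the run sample by sample. It knows the tapes of the hint and key links of all keys outside $J$ and of all keys already decoded. On every other link it uses the neutral distribution. This is correct, since the links of an unexposed key in $J$ have not used up their neutral samples. Whenever a link becomes heavy, the decoder compares its rank with the codes. It thus recognizes each exposure as it happens, and recovers $\theta_j$ before any non-neutral sample of key $j$ is needed.

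So at most $(2\eta n^2)^r$ values of $\theta_J$ lead to $\mathcal A$. For $\theta$ uniform on $([n]^2)^L$, it follows that $\mathbb E[\mathbf 1\{\text{distinct}\}\,Q_\theta(\mathcal A)]\le(2\eta)^r$. By (10) and Jensen's inequality,

$$\mathbb E[\mathbf 1\{\text{distinct}\}\,P_\theta(\mathcal A)]\le(2e^2\eta)^{r/2}\le U^{-1/2}.$$

The pairs are distinct with probability at least $1-L^2/n^2\ge1/2$. Under our prior, $\mathcal A$ therefore has probability at most $2U^{-1/2}$. There are at most $L\le\sqrt U/4$ sets of $r$ consecutive keys, and a union bound completes the proof. ■

Call a slot valid, invalid or final according to its placement.

**Lemma 6.** *In a run in which no $r$ consecutive keys are all lucky,*

$$\sum_{t=1}^Tg(X_t)\ge\sigma\epsilon\min\{T-\tau_2+1,\;\ell m\}.$$

*Proof:* If more than $m/I$ slots are invalid, Lemma 4 bounds the sum below by $\sigma Bm/(2I)\ge\sigma\epsilon\ell m$. If fewer than $\tau_2$ slots are final, it bounds the sum below by $\sigma\epsilon(T-\tau_2+1)$. Assume that neither holds.

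The invalid slots then supply at most $m$ samples in total, and only they sample stray links. By (9), the number of heavy register links never exceeds

$$m/\tau_2+L\le\eta n^2/2+n\le\eta n^2.$$

So if a key $j$ is exposed but not lucky, row $j$ has more than $\eta n$ heavy links, and hence more than $2m$ samples. More than $m$ of these samples come from valid slots. Each such slot has clock $j$ and supplies one of them.

Call a clock *busy* if at least $\tau_2$ valid slots have that clock. Let $z>r$ be busy. All $r$ keys of $W(z)$ are then exposed, and some key $j\in W(z)$ is not lucky. By the previous paragraph, clock $j$ has more than $m\ge\tau_2$ valid slots, so it is busy too.

Clock $L+1=r\ell+1$ is busy, and each step of this argument lowers the clock by at most $r$. We can therefore take $\ell$ steps. They give $\ell$ distinct clocks in $[L]$, each with more than $m$ valid slots. By Lemma 4, each of these slots has $g\ge\sigma\epsilon$. ■

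**Theorem 7.** *There is an absolute constant $c>0$ with the following property. Let $I\ge8$ be even, $U\ge1000I^3$ and $T\ge1$. For every algorithm, there is an instance of the model of Sec. III, with $U$ servers and $I$ VNFs of one instance each, on which*

$$R(T)\ge\frac{c\,\Gamma(U,T)}{U^{1/(I-4)}\,I^8\log^4U}-1.$$

*Proof:* In our instances, $f\in[1,2]$. By (3) and Lemmas 5 and 6, some $\theta$ satisfies

$$R(T)+1\ge\frac{\sigma\epsilon}2\min\{T-\tau_2+1,\;\ell m\},\qquad\text{where }\epsilon=\frac B{36kr\ell}.\tag{11}$$

Write $N=\eta n\ge2$. By (9), $\ell m\ge N\ell^3/B^2$.

If $T\le N\ell_*^3$, choose $B=1$ and $\ell=\lceil(T/N)^{1/3}\rceil\le\ell_*$. Then $\tau_2=1$ and $\ell m\ge T$. Since $\ell\le2\max\{1,(T/N)^{1/3}\}$, (11) gives

$$R(T)+1\ge\frac\sigma{144kr}\min\{T,\;N^{1/3}T^{2/3}\}.$$

If $T>N\ell_*^3$, choose $\ell=\ell_*$ and $B=\sqrt{N\ell_*^3/T}$. Then $\tau_2\le T/2$ and $\ell m\ge T$, so

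$$R(T)+1\ge\frac{\sigma\epsilon T}4=\frac\sigma{144kr}\sqrt{N\ell_*T}.\tag{12}$$

Finally, $N\ge U^{1-1/r}/(30I)$ and $\ell_*=\Omega(\sqrt U/I^{3/2})$. Hence

$$\min\{T,\;N^{1/3}T^{2/3},\;\sqrt{N\ell_*T}\}=\Omega\big(\Gamma(U,T)\,U^{-1/(2r)}I^{-5/4}\big).$$

The theorem follows from (8), $k=O(\log U)$ and $2r=I-4$. ■

For $I=\Theta(\log U)$, the factor $U^{1/(I-4)}$ is bounded. Theorems 2 and 7 then determine the minimax regret up to logarithmic factors and an additive constant.

## VI. Discussions

### A. Logarithmic Regret

Theorem 7 does not contradict an $O(\log T)$ bound with instance-dependent constants, as stated in [1]. It does limit those constants. Say that an instance has *gap* $\Delta$ if every placement has $g=0$ or $g\ge\Delta$.

**Corollary 8.** *Let $I$ and $U$ be as in Theorem 7, and let $T=U^3$. Suppose that an algorithm has $R(T)\le A\log T/\Delta$ on every instance with gap $\Delta$, for every $\Delta\in(0,1]$. Then*

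$$A\log T+1\ge\frac{U^{3/2-2/(I-4)}}{(I\log U)^{O(1)}}.$$

*This holds even if the guarantee is required only for instances in which every local optimum is a global optimum.*

*Proof:* By Lemma 4, our instances have gap $\Delta=\sigma\epsilon\le1$, and their local optima are global. Since $T>N\ell_*^3$, (12) applies, with $\epsilon^2T=N\ell_*/(36kr)^2$. Therefore

$$A\log T+1\ge\Delta\,(R(T)+1)\ge\frac{\sigma^2N\ell_*}{4(36kr)^2}.$$

Now substitute the bounds on $\sigma$, $N$ and $\ell_*$. ■

### B. More Migrations per Slot

The saving over $U\sqrt T$ is special to $M=1$. For $M\ge2$, take a chain of two VNFs on servers that each host one instance. Every placement is then a neighbor of every other, so the problem is an ordinary bandit with $U(U-1)$ arms. The $\Omega(\min\{T,\sqrt{KT}\})$ bound for $K$ Bernoulli arms [5] gives regret $\Omega(\min\{T,U\sqrt T\})$. By Lemma 1, a single phase with all placements allowed matches this up to a factor $O(S\log(UT))$, for every chain and every $M$.

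### C. Limitations

The logarithmic factors in Theorem 7 are large, so the theorem describes scaling rather than clusters of the size tested in [1]. For a fixed $I$, a gap of $U^{1/(I-4)}$ remains, and we have not determined the exact exponent for short chains. Lemma 3 uses the expected maximum load in an essential way. We do not claim the lower bound for the maximum of the mean loads.

## VII. Concluding Remarks

We have studied the migration-limited regret of Wang, Wu, Le and Lau under a stable input rate, independent background traffic and enough spare servers. With one migration per slot and chains of logarithmic length, its worst-case value is $\min\{T,U^{1/3}T^{2/3},U^{3/4}\sqrt T\}$ up to logarithmic factors. Following a local baseline is thus polynomially easier than learning the whole network, and polynomially harder than learning one neighborhood. A coarse survey of all links followed by local learning attains this rate, and the survey is needed only when $T$ exceeds about $U^{5/2}$.
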